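# Linear Observables Detect Equilibration of Convex Langevin Dynamics up to a Subpolynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo run is usually declared equilibrated when a few averages stop changing, although in general this says nothing about other observables. This article shows that the first two moments of the coordinates do suffice for overdamped Langevin dynamics in $\mathbb R^d$ with a smooth convex energy, started from any single state. Suppose that throughout $[T/2,T]$ the root mean square displacement from some fixed point is at most $\varepsilon\sqrt T$ in each direction. Then the law at time $T$ is within $\varepsilon\,(d/\varepsilon)^{o(1)}$ of equilibrium in total variation. The bound involves no spectral gap, smoothness constant or warm start. It follows that the mixing time from any state equals the time at which the mean settles, up to a factor arbitrarily close to 1 and an additive term $d^{o(1)}\sigma^2$, where $\sigma^2$ is the largest eigenvalue of the equilibrium covariance. For an even energy, the dynamics started at the origin therefore mixes in time $d^{o(1)}\sigma^2$, whereas isoperimetric arguments give about $\sqrt d\,\sigma^2$. Examples show that the main theorem fails for a random start and that the last bound fails without symmetry.

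## 1 Overview

Skeel [17] identifies two practical problems of equilibration: recognizing that it has occurred, and understanding it well enough to choose starting values that shorten it. He stresses that being equilibrated is said of a single state, while being in equilibrium is said of an ensemble. His definition refers to one observable at a time, as do the usual diagnostics, such as that of Gelman and Rubin [11]. This raises the question of which observables must be equilibrated for all the others to follow. We measure the latter property by total variation distance.

For general chains no efficient answer can be expected [3]. Coupling diagnostics [4] give valid upper bounds, but they use the joint evolution of specially constructed pairs and do not justify the inspection of averages. For log-concave targets, Vempala has asked in lectures whether it is enough to watch the measures of half-spaces.

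We give an answer of this kind for Langevin dynamics with a smooth convex energy. A freely diffusing coordinate spreads over a distance of order $\sqrt T$ in time $T$. Theorem 1, stated in Section 2, concerns a run from a single state. If every linear observable stays within a range smaller than $\sqrt T$ by a factor $d^{o(1)}$, in mean square, then the whole law is near equilibrium. The distinction between a state and an ensemble is essential, since the assertion is false for a random start.

The theorem also bears on initialization. Let $\sigma^2$ be the largest equilibrium variance of a unit linear observable, and start at the equilibrium mean. The relative entropy at time $t$ is $O(d\sigma^2/t)$. Together with Klartag's bound on the spectral gap [12] and [16, Lemma 2], this gives a mixing time of order $\sqrt d\,\sigma^2$, up to logarithms. The log-Sobolev estimate of Lee and Vempala [13] has the same scale. Even the Kannan–Lovász–Simonovits (KLS) conjecture would remove only the logarithms, and Example 2 shows that $\sqrt d$ does occur. A recent log-Sobolev inequality [15] gives a logarithmic bound in terms of a subgaussian parameter, but that parameter can be infinite when $\sigma=1$. Salez [16] proves cutoff from a point start when the mixing time is much longer than the relaxation time, without locating the cutoff.

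Our result shows that any delay beyond $d^{o(1)}\sigma^2$ is accounted for by the motion of the mean. When symmetry holds the mean fixed, the cold start costs only $d^{o(1)}\sigma^2$.

The proof is a bootstrap. Information about an earlier state survives only along directions that the flow fails to contract. A run is wide in those directions, and by log-concavity each wide direction costs a large amount of entropy. Hence there are few such directions, so little information survives, so the available entropy is smaller than was assumed. Section 3 proves the entropy inequalities and Section 4 carries out the bootstrap. Section 5 gives consequences and examples, and Section 6 lists what remains open.

## 2 Langevin Dynamics for a Convex Energy

Throughout, $V:\mathbb R^d\to\mathbb R$ is convex and $C^\infty$, its derivatives of each order $\ge2$ are bounded, and $\pi=e^{-V}dy$ is a probability measure. No constant depends on these derivative bounds unless a bound is displayed. The dynamics is

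$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0=x .$$

Write $P_t$ for its transition kernel, $\mu_t=P_t(x,\cdot)$ and $m_t=\mathbb EX_t$. Let $m_\pi$ be the mean of $\pi$ and $\sigma^2$ the largest eigenvalue of its covariance. For measures, $\|\cdot\|$ is total variation distance. For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of the entries.

**Definition 1** *The* equilibration time *of a state $x$ and its* linear equilibration time *are*

$$\tau(x)=\inf\{t:\|\mu_t-\pi\|\le\tfrac14\},\qquad \tau_{\rm lin}(x)=\inf\{T\ge0:|m_t-m_\pi|\le\sigma\text{ for all }t\ge T\}.$$

**Theorem 1** *Let $V$ be as above, and let $x\in\mathbb R^d$, $T>0$, $0<\gamma<1$ and $0<\varepsilon\le1$. Assume one of the following.*

*(i) There is a point $c$ such that $\mathbb E\,(e\cdot(X_t-c))^2\le\varepsilon^2T$ for all unit vectors $e$ and all $t\in[(1-\gamma)T,T]$.*

*(ii) $\sigma^2\le\varepsilon^2T$, and $|m_t-m_\pi|^2\le\varepsilon^2T$ for all $t\in[(1-\gamma)T,T]$.*

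*Then*

$$\|\mu_T-\pi\|\le\varepsilon\,\Psi(d/\varepsilon),\qquad \Psi(u)=\exp\Big(C_\gamma\sqrt{\log 3u\,\log\log 3u}\Big),$$

*where $C_\gamma$ depends only on $\gamma$.*

Condition (i) makes no reference to $\pi$. Condition (ii) uses only the mean of the run.

We collect the standard facts that are needed. Let $H(\nu|\eta)$ denote relative entropy, $H(\nu)=H(\nu|\pi)$, and let $M(\cdot\,;\cdot)$ denote mutual information. Put

$$F_\nu=\nabla\log\frac{d\nu}{d\pi},\qquad I(\nu)=\int|F_\nu|^2d\nu,\qquad D(\nu)=\int|\nabla F_\nu|^2d\nu .$$

The diffusions used below have smooth positive densities whose logarithmic derivatives have moments of all orders. This justifies the differentiations and integrations by parts. In the following four facts, $\nu_u=P_u(z,\cdot)$.

*Concentration* [2, Chaps. 4–5]. The flow is nonexpansive, so its position at time $u$ is a $\sqrt{2u}$-Lipschitz function of the Brownian path in the Cameron–Martin norm. Hence

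$$\operatorname{Var}_{\nu_u}f\le2u\!\int\!|\nabla f|^2d\nu_u,\qquad H(\eta|\nu_u)\le u\!\int\!\Big|\nabla\log\frac{d\eta}{d\nu_u}\Big|^2d\eta,\qquad \int e^{f-\nu_uf}d\nu_u\le e^{u\operatorname{Lip}(f)^2}. \tag{1}$$

The same holds for a time-dependent convex energy. The third inequality gives $|\operatorname{mean}\eta-\operatorname{mean}\nu_u|^2\le4uH(\eta|\nu_u)$, and likewise for marginals. So if $Y$ is an orthogonal projection of a vector with law $\nu_u$, and $S$ is any random variable, then

$$\mathbb E\,\big|\mathbb E[Y|S]-\mathbb EY\big|^2\le4u\,M(Y;S). \tag{2}$$

*Dissipation* [2, Chap. 5].

$$\frac{d}{du}H(\nu_u)=-I(\nu_u),\qquad \frac d{du}I(\nu_u)=-2D(\nu_u)-2\int F_{\nu_u}^{\mathsf T}\nabla^2V\,F_{\nu_u}\,d\nu_u\le-2D(\nu_u). \tag{3}$$

*Displacement convexity* [1, Chaps. 10–11]. Let $\eta$ have finite second moment. Let $(X,Y)$ be the optimal quadratic coupling of $\nu_u$ and $\eta$, so that $Y$ is a function of $X$. With $W_2$ the Wasserstein distance,

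$$H(\nu_u)-H(\eta)\le\mathbb E\,F_{\nu_u}(X)\cdot(X-Y),\qquad W_2(\nu_u,\nu_{u+h})\le h\sqrt{I(\nu_u)}, \tag{4}$$

$$H(\nu_u)-H(\eta)\le\frac1{2u}\int|y-z|^2d\eta(y). \tag{5}$$

*Harnack inequalities* [2, Sec. 5.6]. For $g\ge0$ and $\alpha>1$,

$$H\big(P_u(y,\cdot)\,|\,P_u(z,\cdot)\big)\le\frac{|y-z|^2}{4u},\qquad (P_ug(y))^\alpha\le P_u(g^\alpha)(z)\,e^{\frac{\alpha|y-z|^2}{4(\alpha-1)u}} . \tag{6}$$

Finally, for $0<r<t$ we condition on the state at time $r$ and define

$$I(r,t)=\mathbb E\,I\big(P_{t-r}(X_r,\cdot)\big),\qquad D(r,t)=\mathbb E\,D\big(P_{t-r}(X_r,\cdot)\big),\qquad M(r,t)=M(X_r;X_t).$$

Write $F_t$, $I_t$, $D_t$ for the unconditional quantities of $\mu_t$. For any probability measure $\eta$,

$$\mathbb E\,H\big(P_{t-r}(X_r,\cdot)\,|\,\eta\big)=M(r,t)+H(\mu_t|\eta). \tag{7}$$

The vector $F_t(X_t)$ is the conditional expectation, given $X_t$, of $F_{P_{t-r}(X_r,\cdot)}(X_t)$. With the second inequality of (1), this gives

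$$I_t\le I(r,t),\qquad M(r,t)\le t\,\big(I(r,t)-I_t\big). \tag{8}$$

## 3 Comparison with Log-Concave Distributions

In this section and the next we rescale so that $T=1$. We set

$$p=\lceil\log(d/\varepsilon)\rceil+p_0,$$

where $p_0$ is a sufficiently large integer depending only on $\gamma$. Thus $de^{-2p}\le\varepsilon^2$. The letter $C$ denotes universal constants.

The law $\mu_t$ need not be log-concave. We first show that it is close to a log-concave law when $I_t$ is small. The idea of applying a Poincaré inequality to the evolving law, instead of the target, is used by Fathi, Indrei and Ledoux [10] for Gaussian targets.

**Proposition 1** *Let $0<t\le1$ and $R>0$. Let $\tilde\pi=e^{-U}dy$ be a probability measure with mean $\tilde m$, where $U-V$ is a quadratic polynomial with Hessian $R^{-1}\mathrm{Id}$. Put $G=\nabla\log(d\mu_t/d\tilde\pi)+m_t-\tilde m$. Then*

$$H(\mu_t|\tilde\pi)+\tfrac12|m_t-\tilde m|^2\le\big(1+\log(1+R)\big)\int|G|^2d\mu_t .$$

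*Proof.* Start from $Y_0\sim\mu_t$ and solve

$$dY_u=-\nabla U(Y_u)\,du-(\mathbb EY_u-\tilde m)\,du+\sqrt2\,dB_u .$$

The coefficients are Lipschitz, so the equation is well posed. Let $\eta_u$ be the law of $Y_u$, and put

$$b_u=\mathbb EY_u-\tilde m,\qquad G_u=\nabla\log\frac{d\eta_u}{d\tilde\pi}+b_u,\qquad g(u)=\int|G_u|^2d\eta_u .$$

Then $\partial_u\eta_u=\operatorname{div}(\eta_uG_u)$ and $\dot b_u=-\bar G_u$, where $\bar G_u=\int G_u\,d\eta_u$. Therefore the function $f(u)=H(\eta_u|\tilde\pi)+\frac12|b_u|^2$ satisfies $f'=-g$.

Apply (3) to the energy $U(y)+b_u\cdot y$, and add the term $2\bar G_u\cdot\dot b_u$ that comes from its time dependence. This gives

$$g'\le-2\int|\nabla G_u|^2d\eta_u-\frac2Rg-2|\bar G_u|^2 .$$

By (1), $\eta_u$ has Poincaré constant at most $2+2u$. Hence $g'\le-\big(\frac1{1+u}+\frac2R\big)g$, and

$$g(u)\le g(0)\,\frac{e^{-2u/R}}{1+u}.$$

Couple $Y$ by common noise to the stationary Langevin process for $U$. The mean square distance decays at rate at least $2/R$, so $b_u\to0$. The log-Sobolev inequality for the strongly log-concave measure $\tilde\pi$ now gives $f(u)\to0$. Thus $f(0)=\int_0^\infty g\,du\le(1+\log(1+R))\,g(0)$. □

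**Proposition 2** *Let $t\in[1-\gamma,1]$.*

*(a) $\|\mu_t-\pi\|^2\le Cp\,(I_t+\varepsilon^2)$.*

*(b) Under (i) or (ii), there is a log-concave probability measure $\pi_t$ with covariance at most $2\varepsilon^2\mathrm{Id}$ such that $H(\mu_t|\pi_t)\le Cp\,(I_t+\varepsilon^2)$.*

*Proof.* Move the origin to $m_t$ and take $R=e^{2p}$. Let $\tilde\pi\propto e^{\psi}\pi$ with $\psi(y)=\theta\cdot y-|y|^2/2R$. Choose $\theta$ to minimize $\log\int e^\psi d\pi+\frac12|\theta|^2$, so that $\theta=-\tilde m$. In Proposition 1 we then have $G=F_t+y/R$. Since $\int|y|^2d\mu_t\le2d$ by (1),

$$H(\mu_t|\tilde\pi)+\tfrac12|\theta|^2\le Cp\,(I_t+\varepsilon^2). \tag{9}$$

(a) By (9) and Pinsker's inequality, the numbers $\|\mu_t-\tilde\pi\|$, $|\theta|$ and $d/R$ are all at most $\zeta=C\sqrt{p(I_t+\varepsilon^2)}$. We may assume that $\zeta$ is below a small universal constant. Consider the symmetric convex set

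$$K=\{y:|\theta\cdot y|\le5\zeta,\ |y|\le5\sqrt d\}.$$

Chebyshev's inequality gives $\mu_t(K)\ge0.84$, so $\tilde\pi(K)\ge0.8$. On $11K$ we have $|\psi|\le C\zeta$, and therefore $\pi(K)\ge\frac34\pi(11K)$.

Borell's lemma [5] states that a log-concave probability measure giving mass at least $2/3$ to $K$ gives mass at most $2^{-(r+1)/2}$ to the complement of $rK$, for $r\ge1$. Suppose that $\pi(K)<2/3$. Then $\pi(K)=\frac23\pi(rK)$ for some $r>11$. The lemma, applied to $\pi$ conditioned on $rK$, gives $\pi(11K)\ge\frac{63}{64}\pi(rK)$. This is a contradiction, because $\frac34\cdot\frac{63}{64}>\frac23$.

So the lemma applies to $\pi$ itself, and the gauge $\rho$ of $K$ has exponential tails under $\pi$, with universal constants. Since $|e^\psi-1|\le C\zeta(1+\rho^2)e^{5\zeta\rho}$, we obtain $\int|e^\psi-1|\,d\pi\le C\zeta$. Hence $\|\tilde\pi-\pi\|\le C\zeta$, which proves (a).

(b) Under (i), let $\pi_t$ minimize $H(\mu_t|\cdot)$ among log-concave probability measures. The minimizer exists by [8, Thm. 2.2], and (9) gives the entropy bound. For $\lambda\ge0$, multiplication by $e^{-\lambda(e\cdot y)^2}$ preserves log-concavity. Normalizing and differentiating at $\lambda=0$ gives

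$$\int(e\cdot y)^2d\pi_t\le\int(e\cdot y)^2d\mu_t\le\varepsilon^2$$

for every unit vector $e$.

Under (ii), take instead $\pi_t\propto e^{-|y-m_\pi|^2/2R}\pi$. By Jensen's inequality the normalizing constant is at least $1/2$, so $\pi_t\le2\pi$. Thus the second moment matrix of $\pi_t$ about $m_\pi$ is at most $2\varepsilon^2\mathrm{Id}$. In particular its mean $\tilde m$ satisfies $|m_t-\tilde m|\le3\varepsilon$. Now apply Proposition 1, in which $G=F_t+(y-m_\pi)/R+m_t-\tilde m$. □

Next we show that each wide direction costs entropy in proportion to its width. A Gaussian comparison would overestimate this cost, and a volume comparison would give only the logarithm of the width.

**Proposition 3** *Let $\nu=P_u(z,\cdot)$ with $0<u\le2s$. Let $\pi'$ be a log-concave probability density with covariance at most $\Lambda\,\mathrm{Id}$. Suppose that the projection of $\nu$ on some $k$-dimensional subspace has total variance $kw^2$, and that*

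$$\omega:=\frac{w^3}{128\,s\sqrt\Lambda}\ge1 .$$

*Then $H(\nu|\pi')\ge k\omega$.*

*Proof.* Let $Y$ and $Z$ be independent and distributed as the projections of $\nu$ and $\pi'$. By Prékopa's theorem, $Z$ has density $e^{-U}$ on $\mathbb R^k$ with $U$ convex. The relative entropy $H_0$ of the law of $Y$ with respect to that of $Z$ is at most $H(\nu|\pi')$, and we may assume it is finite.

By (1), $w^2\le4s$. So the hypothesis implies $\beta:=2\sqrt\Lambda/w\le1/16$. Put $S=(1-\beta)Z+\beta Y$.

The estimator $(S-(1-\beta)\mathbb EZ)/\beta$ of $Y$ has mean square error at most $k\Lambda/\beta^2=kw^2/4$. Hence $\mathbb E|\mathbb E[Y|S]-\mathbb EY|^2\ge\frac34kw^2$, and (2) gives

$$M(Y;S)\ge\frac{3kw^2}{32s}.$$

For an upper bound, note that the differential entropy of $S$ is at most $\mathbb EU(S)$. Its differential entropy given $Y$ equals $\mathbb EU(Z)+k\log(1-\beta)$. By convexity of $U$,

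$$M(Y;S)\le\beta\big(\mathbb EU(Y)-\mathbb EU(Z)\big)-k\log(1-\beta).$$

For any $y_0$, convexity also gives

$$\int e^{-U/2}\le e^{U(y_0)/2}\int e^{-U((y+y_0)/2)}dy=2^ke^{U(y_0)/2}.$$

The variational formula for entropy, with test function $U/2$, then yields $\mathbb EU(Y)\le2H_0+2k\log2+U(y_0)$. Average over $y_0$ distributed as $Z$, and use $-\log(1-\beta)\le2\beta\log2$. The result is $M(Y;S)\le\beta(2H_0+3k)$.

The two bounds give $2H_0+3k\ge6k\omega$. Since $\omega\ge1$, we get $H_0\ge k\omega$. □

## 4 Decay of Information

For a smooth $d\times d$ matrix field $\Gamma$, define

$$Q_\nu(\Gamma)=\int\big(|\nabla\Gamma|^2+\operatorname{tr}(\Gamma^{\mathsf T}\nabla^2V\,\Gamma)\big)\,d\nu .$$

If this is small, the columns of $\Gamma$ are slowly varying directions in which the energy is nearly flat. The following proposition bounds the number of such directions by a small multiple of the entropy. As in Klartag's work on the spectral gap [12], Bochner's identity provides the link to linear observables.

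**Proposition 4** *Let $\nu$ and $\pi'$ be as in the first two sentences of Proposition 3. Assume $0<\delta\le p^{-10}$ and $\Lambda\le\delta^6s$. If $\Gamma$ has operator norm at most 1 everywhere, then*

$$\int|\Gamma|^2d\nu\le8s\,Q_\nu(\Gamma)+\delta\big(s^2D(\nu)+H(\nu|\pi')\big).$$

*Proof.* Write $N=\int|\Gamma|^2d\nu$, $Q=Q_\nu(\Gamma)$ and $D=D(\nu)$. We may assume $N>8sQ$ and $N>\delta s^2D$. By (1), the mean $\bar\Gamma=\int\Gamma\,d\nu$ satisfies $|\bar\Gamma|^2\ge N-4sQ\ge N/2$.

Take a singular value decomposition $\bar\Gamma v_j=a_je_j$, with $1\ge a_1\ge a_2\ge\dots\ge0$. Because $\sum_{j\le d}1/j\le p$, there is an index $k$ with

$$k\ge ka_k^2\ge N/2p .$$

Let $kw^2$ be the total variance of $\nu$ on the span of $e_1,\dots,e_k$.

For a compactly supported smooth vector field $Z$, put $\xi=Z\cdot(\nabla V-F_\nu)-\operatorname{div}Z$. Integration by parts gives $\int\xi f\,d\nu=\int Z\cdot\nabla f\,d\nu$, and also Bochner's identity

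$$\int\xi^2d\nu=\int\Big(\operatorname{tr}\big((\nabla Z)^2\big)+Z^{\mathsf T}(\nabla^2V-\nabla F_\nu)Z\Big)d\nu .$$

Use $Z=\chi\Gamma v_j$ and $f(y)=e_j\cdot(y-\operatorname{mean}\nu)$, where $\chi$ is a cutoff. Sum over $j\le k$ and apply the Cauchy–Schwarz inequality. Then let $\chi\to1$ with $\nabla\chi\to0$ uniformly. Since $|\sum_{j\le k}(\Gamma v_j)(\Gamma v_j)^{\mathsf T}|\le|\Gamma|$, we obtain

$$(ka_k)^2\le\Big(\sum_{j\le k}a_j\Big)^2\le kw^2\big(Q+\sqrt{DN}\big)\le kw^2\,\frac{2N}{s\sqrt\delta}.$$

It follows that $w^2\ge s\sqrt\delta/4p$. In Proposition 3 we therefore have

$$\omega\ge\frac{\delta^{-9/4}}{1024\,p^{3/2}}\ge\frac{2p}{\delta}.$$

Consequently $H(\nu|\pi')\ge k\omega\ge N/\delta$. □

The next proposition is the bootstrap step. A bound on the conditional Fisher information at one lag gives a much better bound at a somewhat longer lag.

**Proposition 5** *Assume (i) or (ii). Let $a\ge1-\gamma$, $0<s\le p^{-6}$, $0<\delta\le p^{-10}$, $2^{-p}\le\delta$ and $2\varepsilon^2\le\delta^6s$. Suppose that*

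$$I(r,t)\le E\quad\text{whenever } r\ge a\text{ and } r+s\le t\le1 .$$

*Then*

$$I(r,t)\le s^{-3}(\delta E+\varepsilon^2)\quad\text{whenever } r\ge a+p^4s\text{ and } r+p^3s\le t\le1 .$$

*Proof.* Put $\ell=18p^2s$. Let $J_{r,t}$ be the Jacobian matrix of the flow from time $r$ to time $t$, evaluated at $X_r$. It solves $\partial_tJ_{r,t}=-\nabla^2V(X_t)J_{r,t}$ and has operator norm at most 1.

*Step 1: few directions escape contraction.* Let $r\ge a+s$ and $t=r+\ell\le1$. We claim that

$$\mathbb E|J_{r,t}|^2\le C(p\delta E+\varepsilon^2). \tag{10}$$

For $u\in[r,t]$ let $\Sigma_u(y)=\mathbb E[J_{u,t}^{\mathsf T}J_{u,t}\mid X_u=y]$. This field is smooth and has bounded derivatives in $y$. Its eigenvalues are at most 1 and are bounded away from 0. With $\mathcal L=\Delta-\nabla V\cdot\nabla$, the Feynman–Kac equation reads

$$(\partial_u+\mathcal L)\Sigma=\nabla^2V\,\Sigma+\Sigma\,\nabla^2V .$$

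Set $q=1+1/(2p)$, $\Gamma_u=\Sigma_u^{q/2}$ and $N(u)=\int|\Gamma_u|^2d\mu_u$. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$, the chain rule gives

$$(\partial_u+\mathcal L)\operatorname{tr}\Sigma^q=2q\operatorname{tr}(\nabla^2V\,\Sigma^q)+q\sum_{i,j,l}\frac{\lambda_i^{q-1}-\lambda_j^{q-1}}{\lambda_i-\lambda_j}(\partial_l\Sigma)_{ij}^2,$$

$$(\partial_l\Gamma)_{ij}=\frac{\lambda_i^{q/2}-\lambda_j^{q/2}}{\lambda_i-\lambda_j}(\partial_l\Sigma)_{ij}.$$

Here a divided difference at equal arguments means a derivative. The Cauchy–Schwarz inequality for $\int_{\lambda_j}^{\lambda_i}\lambda^{q/2-1}d\lambda$ gives the Stroock–Varopoulos inequality

$$(\lambda_i^{q/2}-\lambda_j^{q/2})^2\le\frac{q^2}{4(q-1)}(\lambda_i-\lambda_j)(\lambda_i^{q-1}-\lambda_j^{q-1}).$$

Since $4(q-1)/q\ge1/p$, we conclude that

$$N'(u)\ge Q_{\mu_u}(\Gamma_u)/p\ge0 .$$

Divide $[r,t]$ into $18p^2$ blocks $[v,v+s]$. For $u$ in such a block, apply Proposition 4 to $\nu=P_{u-v+s}(X_{v-s},\cdot)$, $\Gamma=\Gamma_u$ and $\pi'=\pi_u$, and take expectations. By (7),

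$$N(u)\le8sp\,N'(u)+\delta\big(s^2D(v-s,u)+M(v-s,u)+H(\mu_u|\pi_u)\big).$$

By (8) and Proposition 2(b), the last two terms in the parentheses total at most $Cp(E+\varepsilon^2)$. By (3), $\int_v^{v+s}D(v-s,u)\,du\le E/2$. Average over the block and use the monotonicity of $N$. With $b=Cp\delta(E+\varepsilon^2)$, this gives $N(v)\le8p\,(N(v+s)-N(v))+b$, that is,

$$N(v)-b\le\frac{8p}{8p+1}\big(N(v+s)-b\big).$$

Since $N(t)=d$, iteration gives $N(r)\le b+de^{-2p}\le b+\varepsilon^2$. Finally, $\lambda\le e\lambda^q+e^{-2p}$ for $0\le\lambda\le1$. Hence $\mathbb E|J_{r,t}|^2=\mathbb E\operatorname{tr}\Sigma_r(X_r)\le eN(r)+\varepsilon^2$, which proves (10).

*Step 2: little information survives.* Let $r\ge a+s$ and $r+2\ell\le1$. Let $X,X'$ be independent with law $\mu_r$, and let $\Phi$ be an independent random flow map over time $\ell$. Convexity of relative entropy and the first inequality of (6) give

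$$M(r,r+2\ell)\le\mathbb E\,H\big(P_{2\ell}(X,\cdot)\,|\,P_{2\ell}(X',\cdot)\big)\le\frac{\mathbb E|\Phi(X)-\Phi(X')|^2}{4\ell}.$$

Apply the Poincaré inequality for $\mu_r$ to the components of $\Phi$, with the noise held fixed. By (10),

$$M(r,r+2\ell)\le\frac{\mathbb E|J_{r,r+\ell}|^2}{\ell}\le\Theta:=\frac{C(p\delta E+\varepsilon^2)}{\ell}. \tag{11}$$

*Step 3: the unconditional Fisher information decays.* Put $h=32\ell$. Let $u\ge a+s+2\ell$ and $u+2h\le1$. By (3), there is a $t\in[u,u+h]$ with $D_t\le I_u/2h$.

Let $Y$ be the image of $X_t$ under the optimal transport from $\mu_t$ to $\mu_{t+h}$. Let a hat denote conditional expectation given $X_{t-2\ell}$. Write $F=F_t(X_t)$ and $Z=X_t-Y$. By (3) and (4),

$$hI_{t+h}\le H(\mu_t)-H(\mu_{t+h})\le\mathbb E\,(F-\hat F)\cdot Z+\mathbb E\,\hat F\cdot\hat Z .$$

The Poincaré inequality for $P_{2\ell}(X_{t-2\ell},\cdot)$ gives $\mathbb E|F-\hat F|^2\le4\ell D_t\le I_u/16$. We also have $\mathbb E|Z|^2\le h^2I_u$ and $\mathbb E|\hat F|^2\le I_u$.

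Each of $X_t$ and $Y$ has mutual information at most $\Theta$ with $X_{t-2\ell}$, by (11). Their means differ by at most $2\varepsilon$ under either hypothesis. Hence (2) gives $(\mathbb E|\hat Z|^2)^{1/2}\le2\varepsilon+4\sqrt\Theta$. With $\zeta=(2\varepsilon+4\sqrt\Theta)/h$,

$$I_{u+2h}\le I_{t+h}\le\tfrac14I_u+\zeta\sqrt{I_u}\le\tfrac12I_u+\zeta^2 .$$

Start at $u=a+s+2\ell$, where $I_u\le E$ by (8), and iterate $p$ times. As $s+2\ell+2ph\le p^4s$, we obtain

$$I_t\le\delta E+2\zeta^2\quad\text{for }a+p^4s\le t\le1 . \tag{12}$$

*Step 4: return to conditional information.* Let $r\ge a+p^4s$ and $r+p^3s\le1$, and note that $3\ell\le p^3s$. Integrate the first identity of (3) for the process started at $X_r$, over $[r+2\ell,r+3\ell]$. By (7) and (11),

$$\ell\,I(r,r+3\ell)\le H(\mu_{r+2\ell})-H(\mu_{r+3\ell})+M(r,r+2\ell)\le\ell\,I_{r+2\ell}+\Theta .$$

With (12), this gives

$$I(r,r+3\ell)\le\delta E+C\ell^{-3}(p\delta E+\varepsilon^2)\le s^{-3}(\delta E+\varepsilon^2).$$

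The proposition follows because $I(r,t)$ is nonincreasing in $t$. □

*Proof of Theorem 1.* Set

$$n=\big\lceil\sqrt{p/\log p}\,\big\rceil,\qquad s_j=p^{3(j-n-1)},\qquad a_j=1-\gamma+p(s_1+\dots+s_j),\qquad \delta=s_0^4 .$$

For large $p_0$ we have $a_n+s_n\le1$, $2^{-p}\le\delta\le p^{-10}$ and $s_0^n\le e^{-2p}$. We also have $s_0^{-13}\le\Psi(d/\varepsilon)$ for a suitable $C_\gamma$. If $\varepsilon>s_0^{13}$, the theorem is trivial. So assume $\varepsilon\le s_0^{13}$, which implies $2\varepsilon^2\le\delta^6s_0$. Define

$$E_j=\sup\{I(r,t):r\ge a_j,\ r+s_j\le t\le1\}.$$

To bound $E_0$, use (5) with $u=s_0/2$ and $\eta=P_{s_0}(z,\cdot)$, followed by (3). This gives

$$I(r,r+s_0)\le2s_0^{-2}\,\mathbb E|X_{r+s_0}-X_r|^2 .$$

Each of the two vectors has total variance at most $2d$, and their means differ by at most $2\varepsilon$. Hence $E_0\le Cd\,s_0^{-2}$.

Proposition 5 gives $E_{j+1}\le s_0E_j+s_0^{-3}\varepsilon^2$ for $j<n$. Therefore

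$$I_1\le E_n\le Cd\,s_0^{n-2}+2s_0^{-3}\varepsilon^2\le3s_0^{-3}\varepsilon^2 .$$

By Proposition 2(a), $\|\mu_1-\pi\|\le C\sqrt p\,s_0^{-3/2}\varepsilon\le s_0^{-13}\varepsilon$. □

## 5 Equilibrated States

The conditions of Theorem 1 are also necessary, in the sense that the moments settle soon after time $\tau(x)$. For this direction we use Klartag's theorem [12] that the spectral gap $\lambda$ of a log-concave measure satisfies $1/\lambda\le C\sigma^2\log2d$.

**Proposition 6** *Let $0<\gamma<1$. There is a constant $C_\gamma$ such that, for $t\ge(1+\gamma)\tau(x)+C_\gamma\sigma^2\log^22d$ and every unit vector $e$,*

$$|m_t-m_\pi|\le\sigma,\qquad \mathbb E\,(e\cdot(X_t-m_\pi))^2\le2\sigma^2 .$$

*Proof.* Write $\tau=\tau(x)$, $r=\gamma\tau/2$ and $v=t-\tau-r$. Then $v\ge\gamma t/4$. For $0\le f\le1$, put $g=|P_vf-\pi f|$, so that $g\le1$ and $\pi g\le e^{-\lambda v}$.

The set $S=\{P_rg\le4e^{-\lambda v}\}$ has $\pi(S)\ge3/4$, and hence $\mu_\tau(S)\ge1/2$. By (6) with $\alpha=1+8/\gamma$,

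$$P_rg(y)\le(4e^{-\lambda v})^{1/\alpha}\,e^{\operatorname{dist}(y,S)^2/16\tau}.$$

The distance to $S$ is 1-Lipschitz and has median 0 under $\mu_\tau$. So by (1) the last factor has $\mu_\tau$-integral at most $C$. Since $|\mu_tf-\pi f|\le\mu_\tau(P_rg)$, we get

$$\eta:=\|\mu_t-\pi\|\le Ce^{-\gamma\lambda t/4\alpha}.$$

Put $u=t/\sigma^2$. Then $u\ge C_\gamma\log^22d$, so $\lambda t\ge\sqrt{C_\gamma u}/C$. By taking $C_\gamma$ large, we can therefore make $\sqrt\eta\,(1+u)$ smaller than any given constant.

Now couple $\mu_t$ and $\pi$ maximally. The Cauchy–Schwarz inequality gives $(1-\eta)|m_t-m_\pi|\le\sqrt\eta\,(\sqrt{2t}+\sigma)$, which is the first assertion. With the fourth moment bound from (1), it also gives $\mathbb E(e\cdot(X_t-m_\pi))^2\le\sigma^2+C\sqrt\eta\,(t+\sigma^2)$, which is the second. □

In the corollaries, $\Psi_1$ and $\Psi_2$ have the same form as $\Psi$, with larger constants depending only on $\gamma$. Both are $d^{o(1)}$. We choose $\Psi_1$ so that $\varepsilon\Psi(d/\varepsilon)\le1/4$ when $\varepsilon=1/\Psi_1(d)$.

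**Corollary 1** *Let $0<\gamma<1$. For every $V$ as in Section 2 and every state $x$:*

*(a) $(1-\gamma)\tau(x)-\Psi_2(d)\sigma^2\le\tau_{\rm lin}(x)\le(1+\gamma)\tau(x)+\Psi_2(d)\sigma^2$.*

*(b) Condition (i) with $\varepsilon=1/\Psi_1(d)$ fails for every $T<\tau(x)$, and it holds for every $T\ge\frac{1+\gamma}{1-\gamma}\tau(x)+\Psi_2(d)\sigma^2$.*

*Proof.* Condition (ii) holds with $\varepsilon=1/\Psi_1(d)$ at $T=\tau_{\rm lin}(x)/(1-\gamma)+\Psi_1(d)^2\sigma^2$. So Theorem 1 gives the first inequality of (a). It also gives the first half of (b). The remaining assertions follow from Proposition 6, taking $c=m_\pi$ in (b). □

Part (b) is a criterion that needs no prior knowledge beyond convexity, is never satisfied too early, and is satisfied soon after equilibration. Part (a) says that, within the stated error, equilibrating a state for all bounded observables takes as long as equilibrating it for the $d$ coordinates.

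**Corollary 2** *Suppose that $V$ is invariant under a group of orthogonal maps whose only common fixed point is the origin, as is the case when $V$ is even. Then*

$$\tau(0)\le\Psi_2(d)\,\sigma^2 .$$

*If also $\nabla^2V\preceq L\,\mathrm{Id}$, then the Euler chain started at the origin, with a suitable step size, is within $1/3$ of $\pi$ in total variation after $d^{1+o(1)}(L\sigma^2)^2$ steps.*

*Proof.* By symmetry $m_t=m_\pi=0$, so Theorem 1 applies under (ii) at $T=\Psi_1(d)^2\sigma^2$.

For the Euler chain we use the standard Girsanov comparison [7]. The origin minimizes $V$, so Itô's formula gives $\int_0^T\mathbb E|\nabla V(X_t)|^2dt\le LdT$. For a step size $h\le1/L$ dividing $T$, the relative entropy between the two path laws is

$$\frac14\int_0^T\mathbb E\big|\nabla V(X_t)-\nabla V(X_{h\lfloor t/h\rfloor})\big|^2dt\le\frac{L^2}4\big(4dhT+2h^2LdT\big)\le2L^2dhT .$$

Take $T/h=\lceil144\,dL^2T^2\rceil$. Then $h\le1/L$, because $L\sigma^2\ge1$ by the Cramér–Rao inequality. Pinsker's inequality bounds the additional error by $1/12$. □

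For comparison, the convex analysis of the averaged Euler chain in [9] gives order $d^2L\sigma^2$ steps from this start.

The following examples show why the hypotheses are there.

**Example 1** (*An ensemble in place of a state.*) Let $V(y)=\sum_i\sqrt{1+y_i^2}$ plus a constant. Let $X_0$ be uniform on the $2d$ points $\pm\sqrt d\,e_i$, and take $T=\sqrt d/2$.

By symmetry, $\mathbb EX_tX_t^{\mathsf T}$ is a multiple of the identity. A coordinate that starts at 0 has second moment at most its stationary value, by one-dimensional comparison. The displaced coordinate has second moment at most $d+2t$. Hence $\mathbb EX_tX_t^{\mathsf T}\preceq C\,\mathrm{Id}$ for $t\le T$, and both (i) and (ii) hold with $\varepsilon=Cd^{-1/4}$.

However, each coordinate drifts at speed at most 1. So $\max_i|X_{T,i}|\ge\sqrt d/4$ with probability tending to 1, while the $\pi$-probability of that event tends to 0. Thus Theorem 1 is false for random starting values.

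**Example 2** (*Starting at the equilibrium mean is not enough.*) Choose a smooth function $\phi_1$ on $\mathbb R$ with $\phi_1''\ge1$ and with bounded derivatives of orders $\ge2$, such that $e^{-\phi_1}$ has mean 0 and $\phi_1'(0)<0$. Any such density whose mode differs from its mean will do, after reflection and translation. Let $\phi_2$ be the translate of a primitive of $1-\log(1+e^{-y})$ for which $e^{-\phi_2}$ has mean 0. Then $\phi_2$ is convex, $\phi_2'\le1$ and $\phi_2'(y)\le y+C$.

With $d=n+1$ and $z=n^{-1/2}\sum_{i\le n}y_i$, let

$$V(y,w)=\sum_{i=1}^n\phi_1(y_i)+\phi_2(w-z)+\text{const}.$$

Under $\pi$ the variables $y_i$ and $w-z$ are independent and centered. So $m_\pi=0$, and $\sigma$ and $\nabla^2V$ are bounded independently of $d$.

Start at the origin. The process $K_t=\int_0^t(1-\phi_2'(w_u-z_u))\,du$ is nondecreasing, and $w_t=K_t-t+\sqrt2B'_t$, where $B'$ is the last component of the noise. Let $\tilde y$ solve the equations for $y$ with the $\phi_2$ term omitted and with the same noise, and define $\tilde z$ accordingly. Convexity and $|\phi_2'|\le\dot K+1$ give $|z_t-\tilde z_t|\le K_t+t$. Hence

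$$\dot K_t\ge z_t-w_t-C\ge\tilde z_t-2K_t-\sqrt2B'_t-C .$$

Since $\phi_1'(0)<0$, there is a fixed $t_0\le1$ for which $\int_0^{t_0}\tilde z_t\,dt$ has mean a positive constant times $\sqrt n$. Its variance is bounded. Integrating the last display shows that $K_{t_0}\ge\kappa\sqrt n$ with probability tending to 1, for some constant $\kappa>0$.

At time $\kappa\sqrt n/2$ we then have $w_t\ge\kappa\sqrt n/4$ with probability tending to 1, whereas $w$ has bounded variance under $\pi$. So $\tau(m_\pi)\ge\kappa\sqrt n/2$ for large $n$. The initial thermalization of the $y_i$ drives the mean far away, and its return is slow. By Corollary 1(a), for smooth convex energies every delay of this size is visible in the mean.

## 6 Discussion

The factor $\Psi$ cannot be replaced by a constant. For the standard Gaussian started at the origin, (i) holds with $\varepsilon=T^{-1/2}$, while $\tau(0)$ is of order $\log d$. In the other direction, any improvement of Theorem 1 bears on isoperimetry. Combined with (1) and E. Milman's equivalence of concentration and spectral gap [14], Corollary 2 bounds the Poincaré constant of an even log-concave measure by $d^{o(1)}\sigma^2$. This is Chen's estimate [6] for the KLS problem, which is also proved by a bootstrap and has since been improved. The proof of Theorem 1 uses no such estimate.

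**Open question 1** *Can $\Psi(d/\varepsilon)$ be replaced by a power of $\log(3d/\varepsilon)$? In particular, is $\tau(0)\le C\sigma^2\log2d$ for every even convex energy?*

Theorem 1 concerns the exact moments of a diffusion, and its constants are far too large for practical use. At any one time the second moments in (i) can be estimated from $d^{1+o(1)}$ independent runs, at the accuracy that Corollary 1(b) requires, because $\mu_t$ is subgaussian by (1). A complete finite-sample test is not analyzed here. The proof also relies on a nonexpansive flow, which is lost when moves can be rejected.

**Open question 2** *Does an analogue of Theorem 1 hold for the Metropolis algorithm or for hit-and-run with a log-concave target?*

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, second edition, 2008.

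[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[3] N. Bhatnagar, A. Bogdanov, and E. Mossel. The computational complexity of estimating MCMC convergence time. In *Proceedings of APPROX/RANDOM*, 2011.

[4] N. Biswas, P. E. Jacob, and P. Vanetti. Estimating convergence of Markov chains with L-lag couplings. In *Advances in Neural Information Processing Systems 32*, 2019.

[5] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.

[6] Y. Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. *Geom. Funct. Anal.*, 31:34–61, 2021.

[7] A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 79:651–676, 2017.

[8] L. Dümbgen, R. Samworth, and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Ann. Statist.*, 39:702–730, 2011.

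[9] A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *J. Mach. Learn. Res.*, 20, 2019.

[10] M. Fathi, E. Indrei, and M. Ledoux. Quantitative logarithmic Sobolev inequalities and stability estimates. *Discrete Contin. Dyn. Syst.*, 36:6835–6853, 2016.

[11] A. Gelman and D. B. Rubin. Inference from iterative simulation using multiple sequences. *Statist. Sci.*, 7:457–472, 1992.

[12] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.

[13] Y. T. Lee and S. S. Vempala. Eldan's stochastic localization and the KLS conjecture: Isoperimetry, concentration and mixing. *Ann. of Math.*, 199, 2024.

[14] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 177:1–43, 2009.

[15] OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math, 2026.

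[16] J. Salez. Cutoff for non-negatively curved diffusions. arXiv:2501.01304, 2025.

[17] R. D. Skeel. Towards a definition of equilibration for Markov chains. Manuscript, Purdue University, May 2010.
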